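\documentclass{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{The laws of log-ratios of two order statistics\\ determine every unbounded distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a positive random variable $X$ is observed only through the ratio of the $k$-th largest to the $k$-th smallest of $n$ independent copies. We prove that, for any fixed $k$, the laws of these ratios determine the law of $X$ up to scale and inversion whenever $\log X$ is unbounded. No moment, continuity or tail condition is needed, and any set of sample sizes with a divergent sum of reciprocals is enough. In particular, every unbounded distribution on the line is determined, up to translation and reflection, by the laws of its sample ranges. This fails for bounded distributions: a continuum of them can share all their range laws. Ranges and first quasi-ranges together, however, determine every distribution. As applications we obtain a converse of the exact Pareto formulae of Jordanova and Stehl\'\i k, and a characterization of regularly varying tails.
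\end{abstract}

\section{HISTORY OF THE PROBLEM}

It has been known since Hoeffding (1953) \cite{Hoeffding} that the expected order statistics determine an integrable distribution. Expected maxima already suffice, even along a set of sample sizes with $\sum 1/n=\infty$; see Huang (1989) \cite{Huang}. The problem changes when each sample has its own unknown scale, because then only ratios are informative. If all the ratios are observed jointly, three observations are enough under a condition on the characteristic function (Kotlarski (1967) \cite{Kotlarski}).

Much less is known when only one ratio is recorded or, after taking logarithms, one difference such as the range. Expected ranges determine only a symmetrized version of the parent distribution; see Papadatos (2017) \cite{Papadatos}. Rossberg (1972) \cite{Rossberg} showed that even the whole law of the ratio in samples of size two does not characterize the Pareto distribution. The same difficulty appears in auctions with an unobserved common component (Athey and Haile (2002) \cite{AH}). There Cho, Luo and Xiao (2024) \cite{CLX} and Luo (2026) \cite{Luo} obtain identification from the joint law of two order statistics, which is more than the law of their difference.

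Jordanova and Stehl\'\i k (2019) \cite{JS} estimate the index of a regularly varying tail by log-ratios of two symmetrically placed order statistics, and they find the exact laws of these statistics for Pareto samples. We ask how much such laws reveal about an arbitrary parent. They cannot reveal the scale, and they cannot distinguish $X$ from $1/X$. Theorem 1 shows that nothing else is lost if $\log X$ is unbounded, and hence for every regularly varying tail. To our knowledge this is new even for the range. Section 3 shows that unboundedness cannot be omitted and gives positive results for bounded parents. Section 4 returns to Pareto and regularly varying tails.

For ranges the question is a phase retrieval problem for the graph of the quantile function. It is related to the covariogram problem, solved for planar convex bodies by Averkov and Bianchi (2009) \cite{AB}, and to the reconstruction of a string from the compositions of its substrings (Acharya et al.\ (2015) \cite{Acharya}). Our plan is to recover an unordered pair of values at each point and then to exclude partial reflections. Such a plan is familiar from the covariogram problem; see Bianchi (2005) \cite{Bianchi}. We recover the pair from very large values of the ratio, with weights that are a variant of P\'olya peaks \cite{DS}. Large gaps between order statistics are also used in \cite{Luo}.

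Throughout, $X$ is a positive random variable (r.v.) with an arbitrary cumulative distribution function (c.d.f.) $F$ and quantile function $F^\leftarrow$. The order statistics of $n$ independent copies of $X$ are $X_{(1,n)}\le\dots\le X_{(n,n)}$. We study
$$W_{k,n}=\log\frac{X_{(n+1-k,n)}}{X_{(k,n)}},\qquad n\ge 2k.$$
Thus $W_{1,n}$ is the range and $W_{2,n}$ the first quasi-range of the logarithms. With $H_n$ the $n$-th harmonic number and $H_0=0$, the estimators of \cite{JS} are
$$Q_{k,s}=\frac{W_{k,(s+1)k-1}}{H_{ks-1}-H_{k-1}},\qquad s=2,3,\dots$$
A tilde marks the objects that belong to a second positive r.v.\ $\tilde X$. We call $X$ and $\tilde X$ \emph{similar} if $\tilde X\stackrel{d}{=}cX$ or $\tilde X\stackrel{d}{=}c/X$ for some $c>0$. Similar r.vs.\ satisfy, for every $k$, the condition
\begin{equation}
W_{k,n}\stackrel{d}{=}\tilde W_{k,n}\ \text{ for all $n$ in a set $\mathcal N$ with }\sum_{n\in\mathcal N}\frac1n=\infty. \tag{$C_k$}
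\end{equation}

\section{GENERAL RESULTS}

We use two classical results, see \cite{BE} and \cite{Titchmarsh}.

\medskip
{\bf M\"untz's theorem.} Let $\mathcal M$ be a set of positive integers with $\sum_{m\in\mathcal M}1/m=\infty$. If $f\in L^1(0,1)$ and $\int_0^1f(h)h^m\,dh=0$ for all $m\in\mathcal M$, then $f=0$ a.e.

\medskip
{\bf Titchmarsh's theorem.} Let $f,g\in L^1(0,1)$, and suppose that $(f*g)(\tau)=\int_0^\tau f(t)g(\tau-t)\,dt$ vanishes for a.e.\ $\tau\in(0,1)$. Then $f=0$ a.e.\ on $(0,a)$ and $g=0$ a.e.\ on $(0,b)$, for some $a,b\in[0,1]$ with $a+b\ge1$.

\medskip
Put $q=\log F^\leftarrow$ and, for $0<t<1$,
$$R(t)=q(1-t),\qquad L(t)=-q(t),\qquad V=\frac{R+L}{2},\qquad D=\frac{R-L}{2}.$$
The functions $R$ and $L$ are nonincreasing, and $D(1-t)=D(t)$. Multiplying $X$ by $e^c$ adds $c$ to $D$, and inverting $X$ changes the sign of $D$ a.e. Neither operation changes $V$. Hence $X$ and $\tilde X$ are similar exactly when $\tilde V=V$ and $\tilde D=\pm D+c$ a.e.

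Fix $k$. For $0<\tau<1$ let $\nu_\tau$ be the image of the measure $[t(\tau-t)]^{k-1}dt$ on $(0,\tau)$ under the map $t\mapsto R(t)+L(\tau-t)$. It is a finite measure on $[0,\infty)$.

\medskip
{\bf Lemma 1.} Assume $(C_k)$. Then
\begin{description}
\item[i)] $\nu_\tau=\tilde\nu_\tau$ for a.e.\ $\tau\in(0,1)$;
\item[ii)] $V=\tilde V$ a.e.
\end{description}

{\bf Proof:} {\bf i)} By the quantile transform and the joint density of two uniform order statistics,
$$\mathbb E\,e^{i\xi W_{k,n}}=\frac{n!}{[(k-1)!]^2(n-2k)!}\int_0^1(1-\tau)^{n-2k}\int e^{i\xi y}\,\nu_\tau(dy)\,d\tau .$$
Apply M\"untz's theorem for every rational $\xi$.

{\bf ii)} Let $\chi$ be smooth with support in $[\tau_1,\tau_2]\subset(0,1)$. By i), the integral
$$I_x=\iint_{t,v>0,\ t+v<1}\min\{R(t)+L(v),x\}\,(tv)^{k-1}\chi^{(k)}(t+v)\,dt\,dv$$
is the same for $X$ and $\tilde X$. Where the integrand is nonzero, one of $t,v$ lies in $[\tau_1/2,\tau_2]$, and $R,L$ are bounded on that interval. So on this set the function
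$$\min\{R(t)+L(v),x\}-\min\{R(t),x\}-\min\{L(v),x\}$$
is bounded uniformly in large $x$. It tends to zero as $x\to\infty$. Moreover,
$$\int_0^\infty v^{k-1}\chi^{(k)}(t+v)\,dv=(-1)^k(k-1)!\,\chi(t).$$
Therefore $I_x\to2(-1)^k(k-1)!\int_0^1V(t)t^{k-1}\chi(t)\,dt$. Since $\chi$ is arbitrary, $V=\tilde V$ a.e. \hfill Q.E.D.

\medskip
It remains to recover $D$. By the next lemma a weak pointwise relation between $D$ and $\tilde D$ is enough.

\medskip
{\bf Lemma 2.} Assume $(C_k)$. Each of the following conditions implies that $X$ and $\tilde X$ are similar.
\begin{description}
\item[i)] $|D-c|=|\tilde D-\tilde c|$ a.e.\ for some constants $c,\tilde c$.
\item[ii)] $wD-\tilde w\tilde D$ is a.e.\ constant for some real $(w,\tilde w)\ne(0,0)$.
\end{description}

{\bf Proof:} {\bf i)} After rescaling we may take $c=\tilde c=0$. Then $\{R(t),L(t)\}=\{\tilde R(t),\tilde L(t)\}$ for a.e.\ $t$. For real $\xi$ put $r(t)=t^{k-1}e^{i\xi R(t)}$ and $l(t)=t^{k-1}e^{i\xi L(t)}$. We have $r+l=\tilde r+\tilde l$, and Lemma 1 gives $r*l=\tilde r*\tilde l$ a.e.\ on $(0,1)$. Hence
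$$(r-\tilde r)*(r-\tilde l)=r*r-r*(r+l)+r*l=0 .$$
By Titchmarsh's theorem, either $r=\tilde r$ a.e.\ on $(0,1/2)$ or $r=\tilde l$ a.e.\ on $(0,1/2)$. The same alternative holds along some sequence of nonzero $\xi\to0$. Thus $\tilde D=D$ a.e.\ or $\tilde D=-D$ a.e.\ on $(0,1/2)$, and by symmetry on $(0,1)$.

{\bf ii)} Exchanging the two r.vs.\ if necessary, we have $D=\kappa\tilde D+c$ with $|\kappa|\le1$. Only $|\kappa|<1$ needs an argument. Integrate $e^{-y}$ against $\tilde\nu_\tau-\nu_\tau$, integrate over $\tau$, and symmetrize in $t$ and $v=\tau-t$. With $\Delta=\tilde D(t)-\tilde D(v)$ this gives
$$\iint_{t,v>0,\ t+v<1}e^{-V(t)-V(v)}\,[\cosh\Delta-\cosh\kappa\Delta]\,(tv)^{k-1}\,dt\,dv=0 .$$
So $\Delta=0$ a.e., and both $\tilde D$ and $D$ are a.e.\ constant. \hfill Q.E.D.

\medskip
We can now prove the main result.

\medskip
{\bf Theorem 1.} Let $k\ge1$, and let $X$ and $\tilde X$ be positive r.vs.\ that satisfy $(C_k)$. If the support of $\log X$ is unbounded, then $X$ and $\tilde X$ are similar.

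\medskip
{\bf Proof:} Let $\omega(dt)=t^{k-1}dt$ on $(0,1/2)$. Call $\tau\in(0,1)$ \emph{regular} if $\nu_\tau=\tilde\nu_\tau$ and $R,L,\tilde R,\tilde L$ are continuous at $\tau$. Almost every $\tau$ is regular, and $V(\tau)=\tilde V(\tau)$ at regular points. For such $\tau$ and every Borel function $\Phi\ge0$, the integral
\begin{equation}\label{basic}
\int\Phi\,d\nu_\tau=\int_0^{\tau/2}\big[\Phi(R(t)+L(\tau-t))+\Phi(L(t)+R(\tau-t))\big](\tau-t)^{k-1}\omega(dt)
\end{equation}
is the same for $X$ and $\tilde X$. We shall choose $\Phi$ so that only $t$ near $0$ matters. This produces a relation between $D(\tau)$ and $\tilde D(\tau)$.

Let $\mu$ be the sum of the images of $\omega$ under $R,L,\tilde R,\tilde L$. It is a finite measure whose support is bounded below and, by assumption, unbounded above. Put
$$\lambda=\sup\Big\{\theta\ge0:\int e^{\theta x}\mu(dx)<\infty\Big\}\in[0,\infty].$$
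For $0<\varepsilon\le1$ and $b\ge0$ define the weight
$$\varphi_{\varepsilon,b}(x)=\exp(\varepsilon b-\varepsilon|x-b|).$$
It equals $1$ at $x=0$, and its logarithm is $\varepsilon$-Lipschitz. As $b\to\infty$ it increases to $e^{\varepsilon x}$. So if $\lambda<\infty$, then $\int e^{\lambda x}\varphi_{\varepsilon,b}(x)\mu(dx)$ is finite and tends to infinity with $b$.

\medskip
{\it Case 1: $0<\lambda\le\infty$.}

If $\lambda=\infty$, put $\lambda_j=j$ and $\Phi_j(x)=e^{jx}$. If $\lambda<\infty$, put $\lambda_j=\lambda$, take $\varepsilon_j\downarrow0$ with $\varepsilon_j<\lambda/2$, and let
$$\Phi_j(x)=\int_0^\infty z\,e^{\lambda(x-z)}\varphi_{\varepsilon_j,b_j}(x-z)\,dz .$$
Then $\Phi_j''(x)=e^{\lambda x}\varphi_{\varepsilon_j,b_j}(x)$, and $\Phi_j/\Phi_j''$ lies between $(\lambda+\varepsilon_j)^{-2}$ and $(\lambda-\varepsilon_j)^{-2}$. Choose $b_j$ so large that $\int\Phi_j\,d\mu\to\infty$.

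In both situations $\Phi_j$ is positive and convex, $\Phi_j(0)$ is bounded, and the finite numbers $\beta_j=\lambda_j^{-1}\log\int\Phi_j\,d\mu$ tend to infinity. Also
\begin{equation}\label{shift}
\Phi_j(x+z)=\Phi_j(x)\,e^{\lambda_j(z+o(1))},
\end{equation}
uniformly in $x\in\mathbb R$ and in bounded $z$. Along a subsequence the limits
$$A=\lim\Big[\frac1{\lambda_j}\log\int\Phi_j(R)\,d\omega-\beta_j\Big],\qquad B=\lim\Big[\frac1{\lambda_j}\log\int\Phi_j(L)\,d\omega-\beta_j\Big]$$
and the corresponding $\tilde A,\tilde B$ exist in $[-\infty,0]$. At least one of the four is finite, because the four integrals add up to $e^{\lambda_j\beta_j}$.

Write $x\oplus y=\lambda^{-1}\log(e^{\lambda x}+e^{\lambda y})$ if $\lambda<\infty$, and $x\oplus y=\max(x,y)$ if $\lambda=\infty$. We claim that for regular $\tau$
\begin{equation}\label{limit1}
\frac1{\lambda_j}\log\Big[\tau^{1-k}\int\Phi_j\,d\nu_\tau\Big]-\beta_j\ \to\ (A+L(\tau))\oplus(B+R(\tau)).
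\end{equation}
Let $\eta>0$. By (\ref{shift}) and continuity at $\tau$, there is $t_0\in(0,\tau/2)$ such that for $t<t_0$ and all large $j$
$$\tau^{1-k}(\tau-t)^{k-1}\Phi_j(R(t)+L(\tau-t))=\Phi_j(R(t))\,e^{\lambda_j(L(\tau)+\theta)},\qquad|\theta|\le\eta,$$
and the same holds with $R$ and $L$ exchanged. For $t\ge t_0$ the arguments of $\Phi_j$ are bounded, both in (\ref{basic}) and in the definitions of $A$ and $B$. These $t$ contribute at most $e^{C\lambda_j}$ with $C$ independent of $j$, which is negligible since $\beta_j\to\infty$. Letting $j\to\infty$ and then $\eta\to0$ proves (\ref{limit1}).

The same limit relation holds for $\tilde X$. Subtracting $V(\tau)$ from both, we get
\begin{equation}\label{rel1}
(A-D)\oplus(B+D)=(\tilde A-\tilde D)\oplus(\tilde B+\tilde D)\quad\text{a.e.}
\end{equation}
In particular each of the pairs $(A,B)$ and $(\tilde A,\tilde B)$ has a finite member. Keep $\Phi_j$ and $\beta_j$ fixed. By (\ref{shift}), multiplying $X$ by $e^c$ replaces $(A,B,D)$ by $(A+c,B-c,D+c)$, and likewise for $\tilde X$. There are three possibilities.

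If $A+B=\tilde A+\tilde B=-\infty$, each side of (\ref{rel1}) has exactly one finite term. Then $\tilde D=\pm D+c$, as required.

If $A+B=\tilde A+\tilde B>-\infty$, rescale so that $A=B=\tilde A=\tilde B$. The function $(-d)\oplus d$ is strictly increasing in $|d|$. So (\ref{rel1}) gives $|D|=|\tilde D|$ a.e., and Lemma 2 i) applies.

Suppose finally that the two sums differ, say $A+B>\tilde A+\tilde B$. Rescale so that $A=B>\max(\tilde A,\tilde B)$. Then (\ref{rel1}) gives $|D|<|\tilde D|$ a.e. By convexity,
$$\Phi_j(V+D)+\Phi_j(V-D)\le\Phi_j(V+\tilde D)+\Phi_j(V-\tilde D).$$
Integrating against $\omega$ and passing to the limit, we get $A\oplus B\le\tilde A\oplus\tilde B$. This is a contradiction, and Case 1 is complete.

\medskip
{\it Case 2: $\lambda=0$.}

Now the leading term of (\ref{basic}) need not depend on $D(\tau)$, so we expand to second order. For weights $\varphi_j=\varphi_{\varepsilon_j,b_j}$, to be chosen below, put
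$$\Phi_j(y)=\int_y^\infty(x-y)\varphi_j(x)\,dx,\qquad u_j=\Phi_j'(R)-\Phi_j'(L),\qquad v_j=\varphi_j(R)+\varphi_j(L).$$
Each $\Phi_j$ is bounded on every half-line $[y_0,\infty)$, and $\Phi_j''=\varphi_j$. Let
$$g(x)=\omega(R>x)-\omega(L>x),\qquad G=|g|+|\tilde g|.$$
The sets $\{R>x\}$ and $\{L>x\}$ are nested intervals. Therefore Fubini's theorem gives both $\int u_j\,d\omega=\int\varphi_jg\,dx$ and $\int|u_j|\,d\omega=\int\varphi_j|g|\,dx$. Define
$$K_j=\int(|u_j|+|\tilde u_j|)\,d\omega=\int\varphi_jG\,dx,\qquad M_j=\int(v_j+\tilde v_j)\,d\omega=\int\varphi_j\,d\mu,$$
and $N_j=K_j+M_j$.

\smallskip
{\it Step 1: choice of the weights.} We show that they can be chosen so that $N_j\to\infty$, $\varepsilon_jM_j=o(N_j)$, and the limits
\begin{equation}\label{limits}
w=\lim\frac{\int u_j\,d\omega}{N_j},\quad \tilde w=\lim\frac{\int\tilde u_j\,d\omega}{N_j},\quad \gamma=\lim\frac{\int v_j\,d\omega}{N_j}=\lim\frac{\int\tilde v_j\,d\omega}{N_j}
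\end{equation}
exist and are not all zero. The four ratios are bounded, so we may always pass to a subsequence along which they converge. Let $\mu^*(b)=\int e^{-|x-b|}\mu(dx)$. The function $G$ is bounded and vanishes near $-\infty$, so $G/\mu^*$ is bounded on every half-line $(-\infty,b]$.

Suppose first that $G/\mu^*$ is unbounded. Take $\varepsilon_j=1$ and $b_j\to\infty$ with $G(b_j)/\mu^*(b_j)\to\infty$. Then $M_j=e^{b_j}\mu^*(b_j)\ge\int e^{-|x|}\mu(dx)>0$. The difference $|g(x)-g(b_j)|$ is at most the $\mu$-measure of the closed interval between $x$ and $b_j$. Hence
$$\int\varphi_j(x)\,|g(x)-g(b_j)|\,dx\le2M_j,$$
and the same holds for $\tilde g$. It follows that both $K_j$ and $|\int u_j\,d\omega|+|\int\tilde u_j\,d\omega|$ equal $2e^{b_j}G(b_j)+O(M_j)$. Thus $M_j=o(N_j)$, $N_j\to\infty$, $\gamma=0$ and $|w|+|\tilde w|=1$.

Suppose next that $G\le C\mu^*$. Take $\varepsilon_j\downarrow0$ with $\varepsilon_j\le1/2$, and $b_j$ so large that $M_j\to\infty$. Since $\int e^{-|x-y|}\varphi_j(x)\,dx\le4\varphi_j(y)$, we have $K_j\le4CM_j$. Since $|\varphi_j'|\le\varepsilon_j\varphi_j$ a.e.\ and $V$ lies between $R$ and $L$, we have $|v_j-2\varphi_j(V)|\le\varepsilon_j|u_j|$, and the same with tildes. So $\int|v_j-\tilde v_j|\,d\omega\le\varepsilon_jK_j$. The last two limits in (\ref{limits}) therefore agree, and $\gamma>0$.

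\smallskip
{\it Step 2: the expansion.} For real $a,d,\tilde d$ consider the following function of $t$:
$$\Xi_j(a,d,\tilde d)=\Phi_j(R+a-d)+\Phi_j(L+a+d)-\Phi_j(\tilde R+a-\tilde d)-\Phi_j(\tilde L+a+\tilde d).$$
For bounded $z$,
$$\Phi_j(y+z)=\Phi_j(y)+z\Phi_j'(y)+\tfrac12z^2\varphi_j(y)(1+O(\varepsilon_j)).$$
As $\Phi_j'$ is monotone, $|\Phi_j'(R)+\Phi_j'(L)-2\Phi_j'(V)|\le|u_j|$, and the same with tildes. Consequently, for bounded $a,d,\tilde d$, uniformly in $j$ and for a.e.\ $t$,
\begin{equation}\label{taylor}
\begin{split}
\Xi_j(a,d,\tilde d)={}&\Xi_j(0,0,0)-d\,u_j+\tilde d\,\tilde u_j+\tfrac12d^2v_j-\tfrac12\tilde d^{\,2}\tilde v_j\\
&+O(|a|)\,(|u_j|+|\tilde u_j|+v_j+\tilde v_j)+O(\varepsilon_j)\,(v_j+\tilde v_j).
\end{split}
\end{equation}
Fix a regular $\tau$. Formula (\ref{basic}) with $\Phi(y)=\Phi_j(y-V(\tau))$ says that
\begin{equation}\label{exact}
\int_0^{\tau/2}\Xi_j\big(V(\tau-t)-V(\tau),\,D(\tau-t),\,\tilde D(\tau-t)\big)(t)\,(\tau-t)^{k-1}\omega(dt)=0 .
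\end{equation}
Put
$$P_j(\tau)=\int_0^{1/2}\Xi_j(0,0,0)(t)\,(\tau-t)^{k-1}\omega(dt),$$
$$\Psi(d,\tilde d)=-wd+\tilde w\tilde d+\frac\gamma2\,(d^2-\tilde d^{\,2}).$$
Given $\eta\in(0,1)$, choose $t_0\in(0,\tau/2)$ so that for $t<t_0$ the three arguments of $\Xi_j$ in (\ref{exact}) and the factor $(\tau-t)^{k-1}$ are within $\eta$ of $0$, $D(\tau)$, $\tilde D(\tau)$ and $\tau^{k-1}$, respectively.

For $t\ge t_0$ the functions $u_j,\tilde u_j,v_j,\tilde v_j$ are bounded uniformly in $j$, because $\varphi_j(x)\le e^{|x|}$. The same is true of $\Xi_j$, since it does not change when an affine function is added to $\Phi_j$. These $t$ therefore contribute $O(1)=o(N_j)$ to all our integrals. On $(0,t_0)$ we insert (\ref{taylor}) into (\ref{exact}) and use Step 1. The result is
$$0=P_j(\tau)+N_j\big[\tau^{k-1}\Psi(D(\tau),\tilde D(\tau))+O(\eta)+o(1)\big],$$
where the constant in $O(\eta)$ depends on $\tau$ but not on $\eta$ or $j$. Hence
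$$P_j(\tau)/N_j\to-\tau^{k-1}\Psi(D(\tau),\tilde D(\tau))$$
for every regular $\tau$.

\smallskip
{\it Step 3: conclusion.} The functions $P_j/N_j$ are polynomials of degree at most $k-1$, so their coefficients converge to those of a polynomial $P$. Since $D$ and $\tilde D$ are symmetric about $1/2$, the rational function $P(\tau)/\tau^{k-1}$ is invariant under $\tau\mapsto1-\tau$. It has no pole at $1$, hence none at $0$. So it is a constant $E$, the limit of the coefficient of $\tau^{k-1}$ in $P_j/N_j$. We have shown that
\begin{equation}\label{rel2}
E+\Psi(D,\tilde D)=0\ \text{ a.e.},\qquad E=\lim\frac1{N_j}\int\Xi_j(0,0,0)\,d\omega .
\end{equation}

If $\gamma=0$, then $(w,\tilde w)\ne(0,0)$ and Lemma 2 ii) applies.

If $\gamma>0$, put $c=w/\gamma$, $\tilde c=\tilde w/\gamma$ and $E_0=E+\Psi(c,\tilde c)$. Then (\ref{rel2}) becomes
$$\frac\gamma2\big[(D-c)^2-(\tilde D-\tilde c)^2\big]=-E_0\quad\text{a.e.}$$
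By convexity of $\Phi_j$, the function $\Xi_j(0,c,\tilde c)$ has a.e.\ the sign of $|D-c|-|\tilde D-\tilde c|$, which is the sign of $-E_0$. On the other hand, (\ref{taylor}) gives
$$\frac1{N_j}\int\Xi_j(0,c,\tilde c)\,d\omega\to E_0 .$$
So $E_0=0$, and Lemma 2 i) applies. \hfill Q.E.D.

\section{BOUNDED CASE}

We first show that Theorem 1 fails without unboundedness, and that no finite set of sample sizes can replace $\mathcal N$. Part i) of the next theorem is a distributional form of the interleaving of strings in \cite{Acharya}. Part iii) uses a known device from the theory of higher-order correlations; see \cite{JK}.

\medskip
{\bf Theorem 2.}
\begin{description}
\item[i)] Let $Y$ be uniformly distributed on a finite set whose points are at least $a$ apart. Let $Z$ be independent of $Y$, with values in an interval of length $a$. Then $e^{Y+Z}$ and $e^{Y-Z}$ give the same law of $W_{1,n}$ for every $n\ge2$. They are not similar if $Y$ and $Z$ have nonzero third cumulants. In particular there are such pairs with infinitely differentiable densities.
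\item[ii)] There is a continuum of pairwise non-similar r.vs.\ that give the same law of $W_{1,n}$ for every $n\ge2$.
\item[iii)] For every $N\ge2$ there is a continuum of pairwise non-similar r.vs.\ with unbounded logarithms that give the same law of $W_{k,n}$ whenever $2k\le n\le N$.
\end{description}

{\bf Proof:} {\bf i)} Condition on the largest value $y$ and the smallest value $y'$ among $Y_1,\dots,Y_n$. If $y=y'$, both ranges equal the range of $Z_1,\dots,Z_n$. Otherwise let $I$ and $I'$ be the sets of indices at which $y$ and $y'$ are attained. The two ranges are
$$y-y'+\max_{l\in I}Z_l-\min_{l\in I'}Z_l\qquad\text{and}\qquad y-y'+\max_{l\in I'}Z_l-\min_{l\in I}Z_l .$$
Since $Y$ is uniform, $(I,I')$ and $(I',I)$ have the same conditional law. So the ranges have the same law. The absolute value of the third cumulant of the logarithm is the same for similar r.vs., while here it equals $|\kappa_3(Y)\pm\kappa_3(Z)|$.

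{\bf ii)} Let $Y_1,Y_2,\dots$ be independent and uniform on $\{0,1,3\}$. For signs $\sigma_l=\pm1$ with $\sigma_1=1$ put $\log X_\sigma=\sum_{l\ge1}\sigma_l4^{-l}Y_l$. The sum of the first $m$ terms is uniform on $3^m$ points at least $4^{-m}$ apart, and the remainder lies in an interval of length $4^{-m}$. By i), reversing all signs after the $m$-th preserves the laws of the ranges. Successive reversals make any sign sequence agree with any other on an arbitrarily long initial segment. Passing to the limit, all $X_\sigma$ give the same laws. The third cumulants $\frac{20}{27}\sum_l\sigma_l64^{-l}$ of their logarithms are positive and distinct.

{\bf iii)} Let $f(y)=(1-\cos y)/(\pi y^2)$, whose characteristic function is $(1-|\xi|)_+$. Put $a=N+1$, and let $\log X_\theta$ have the density
$$f_\theta(y)=f(y)[1+\cos(ay+\theta)],\qquad0\le\theta\le\pi .$$
The joint density of the differences $\log(X_l/X_1)$, $2\le l\le n$, is $\int\prod_{l=1}^nf_\theta(y+x_l)\,dy$ with $x_1=0$. Expand the cosines into exponentials. A product of $n$ translates of $f$ has Fourier transform supported in $[-n,n]$, so the terms containing $e^{im(ay+\theta)}$ with $m\ne0$ integrate to zero. The remaining terms do not depend on $\theta$. Finally, the characteristic function of $f_\theta$ equals $1-|\xi|$ on $[-1,1]$ and $e^{i\theta}/2$ at $-a$. So different values of $\theta$ give non-similar r.vs. \hfill Q.E.D.

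\medskip
The ambiguity disappears under the usual shape conditions, and it disappears for all parents when two values of $k$ are used. The argument for iii) rests on the known principle that the moduli of an entire function and of its derivative on the line essentially determine it; see McDonald (2004) \cite{McDonald}.

\medskip
{\bf Theorem 3.} Positive r.vs.\ $X$ and $\tilde X$ are similar in each of the following cases.
\begin{description}
\item[i)] $(C_k)$ holds for some $k$, and $\log X$ is symmetric about a point.
\item[ii)] $(C_k)$ holds for some $k$, and both $\log X$ and $\log\tilde X$ are unimodal.
\item[iii)] $(C_1)$ and $(C_2)$ hold.
\end{description}

{\bf Proof:} {\bf i)} Here $D$ is a.e.\ constant, so Lemma 2 ii) applies.

{\bf ii)} By Theorem 1 we may assume that both logarithms are bounded. Unimodality means that $q$ is continuous, concave on some $(0,u_0)$ and convex on $(u_0,1)$. The difference $q'(u+h)-q'(u)$ is then nonpositive for $u<u_0-h$, nondecreasing for $u_0-h<u<u_0$, and nonnegative for $u>u_0$. So the supremum of $q(u+h)-q(u)$ is approached at an end of $(0,1-h)$. Taking $h=1-\tau$, we find that the right endpoint of the support of $\nu_\tau$ is
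$$\max\{R(0+)+L(\tau),\,L(0+)+R(\tau)\}=V(0+)+V(\tau)+|D(\tau)-D(0+)| .$$
The same holds for $\tilde X$. Now apply Lemma 1 and Lemma 2 i).

{\bf iii)} Fix a real $\xi$, and for real $\eta$ let
$$J(\eta)=\int_0^1e^{i\xi q(u)+i\eta(u-1/2)}\,du .$$
Both $|J|^2$ and $|J'|^2$ are twice the real part of an integral of $e^{i\xi(q(v)-q(u))+i\eta(v-u)}$ over $0<u<v<1$. The weights in these integrals are $1$ and
$$(u-\tfrac12)(v-\tfrac12)=\tfrac14-\tfrac12(v-u)-u(1-v).$$
Lemma 1 i) for $k=1$ and $k=2$, with $\tau=1-(v-u)$, therefore gives $|J|=|\tilde J|$ and $|J'|=|\tilde J'|$.

The functions $J'\overline J$ and $\tilde J'\overline{\tilde J}$ thus have the same modulus and the same real part $\frac12(|J|^2)'$. Their imaginary parts are real-analytic, so they are identically equal or identically opposite. Comparing logarithmic derivatives on an interval where $J\ne0$, we see that $\tilde J$ is a constant multiple of $J$ or of $\overline J$. By uniqueness of the Fourier transform, one of the functions
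$$e^{i\xi(\tilde q(u)-q(u))},\qquad e^{i\xi(\tilde q(u)+q(1-u))}$$
is a.e.\ constant. The same alternative holds along a sequence of nonzero $\xi\to0$. Hence $\tilde q(u)-q(u)$ or $\tilde q(u)+q(1-u)$ is a.e.\ constant. \hfill Q.E.D.

\section{PARETO CASE}

Write $X\in Par(\alpha,\delta)$ if $1-F(x)=(\delta/x)^\alpha$ for $x\ge\delta$, where $\alpha,\delta>0$. Corollary 1 of \cite{JS} states that in this case
\begin{equation}\label{beta}
Q_{k,s}\stackrel{d}{=}\frac{-\log\rho_{k,s}}{\alpha(H_{ks-1}-H_{k-1})},
\end{equation}
where $\rho_{k,s}$ is Beta distributed with parameters $k$ and $(s-1)k$, and that $\mathbb EQ_{k,s}=1/\alpha$.

The means alone do not determine the tail index. For $0\le\theta<1$ consider
$$F^\leftarrow(p)=p^{\theta/\alpha}(1-p)^{-(1-\theta)/\alpha}.$$
All these distributions have the same $V$, and $\mathbb EW_{k,n}$ depends only on $V$. So they all satisfy $\mathbb EQ_{k,s}=1/\alpha$ for every $k$ and $s$, although their tail indices $\alpha/(1-\theta)$ fill $[\alpha,\infty)$. By Theorem 1, the laws for a single $k$ determine each of them up to similarity. For the Pareto distribution this gives the converse of (\ref{beta}).

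In the two corollaries $k\ge1$ and $\alpha>0$ are fixed, and $\mathcal S\subset\{2,3,\dots\}$ satisfies $\sum_{s\in\mathcal S}1/s=\infty$.

\medskip
{\bf Corollary 1.} A positive r.v.\ $X$ satisfies (\ref{beta}) for all $s\in\mathcal S$ if and only if $X\in Par(\alpha,\delta)$ or $1/X\in Par(\alpha,\delta)$ for some $\delta>0$.

\medskip
{\bf Proof:} Sufficiency follows from (\ref{beta}) and the invariance of $W_{k,n}$ under inversion. For necessity apply Theorem 1 to a Pareto r.v.\ and $X$, with $\mathcal N=\{(s+1)k-1:s\in\mathcal S\}$. \hfill Q.E.D.

\medskip
Applied to exceedances, the same statistics characterize regular variation.

\medskip
{\bf Corollary 2.} Let $F$ be continuous with $F(x)<1$ for all $x$. Denote by $Q_{k,s}^{(x)}$ the statistic $Q_{k,s}$ of a sample from the law of $X$ given $X>x$. Then $1-F$ is regularly varying with index $-\alpha$ if and only if, for every $s\in\mathcal S$, $Q^{(x)}_{k,s}$ converges in distribution to the right-hand side of (\ref{beta}) as $x\to\infty$.

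\medskip
{\bf Proof:} Let $U(y)=F^\leftarrow(1-1/y)$ and $y=1/(1-F(x))$. By continuity of $F$, $y$ takes all large values. The conditional quantile function of $\log X$, centred at its median, is
$$q_y(p)=\log U\Big(\frac y{1-p}\Big)-\log U(2y).$$
The tail $1-F$ is regularly varying with index $-\alpha$ exactly when $U$ is regularly varying with index $1/\alpha$ \cite{dHF}. This in turn means that $q_y(p)\to q^+(p)=-\alpha^{-1}\log(2-2p)$ for all $p\in(0,1)$. Necessity now follows from the quantile transform.

For sufficiency fix $s\in\mathcal S$ and $p<1/2$. With a positive probability that does not depend on $y$, the log-ratio is at least $q_y(1-p)-q_y(p)$. So this difference stays bounded. By Helly's theorem every sequence $y\to\infty$ has a subsequence along which $q_y$ converges pointwise. By Corollary 1 the limit is $q^+$ or $q^-(p)=\alpha^{-1}\log(2p)$. If it were $q^-$, then
$$q_{2y}(p)=q_y\big(\tfrac{1+p}2\big)-q_y\big(\tfrac34\big)$$
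would converge along the subsequence to a bounded function. This is impossible, since $q^+$ and $q^-$ are unbounded. Hence $q_y\to q^+$. \hfill Q.E.D.

\section{CONCLUSIONS}

The means of the log-ratios $W_{k,n}$ record only the spread $V$ of the parent distribution. Their laws, for one fixed $k$, record the whole distribution up to scale and inversion as soon as $\log X$ is unbounded. This covers the Pareto, Fr\'echet, log-logistic and Hill-horror families named in \cite{JS} and every other regularly varying tail, with no assumption on the competing distribution. Bounded parents can share all their range laws, and the laws for $k=2$ then separate them.

Three questions remain open here. We do not know whether the range laws determine every bounded distribution with connected support, or whether a single $k\ge2$ suffices for all bounded distributions. Nor do we know whether every infinite set of sample sizes would do in Theorem 1.

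\end{document}
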